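# On the existence of exact approximations for the minimum weight design of beams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimum weight design of a fixed rectangular beam with slope-bounded depth, constant limits on stresses and deflection, piecewise polynomial loads, and no self-weight. We prove that this infinite-dimensional problem reduces exactly to a finite-dimensional one. The fourth power of every locally optimal depth is piecewise polynomial, with a number of pieces at most linear in the number of load intervals. No constraint qualification, second-order condition or genericity is assumed. It follows that there are finitely many locally optimal weights and that every feasible problem has a Hölder error bound. For each feasible problem with rational data, a design within $\varepsilon$ of a global minimizer can be computed in time polynomial in $\log(1/\varepsilon)$. When the number of load intervals is not fixed, deciding feasibility is NP-hard.

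**Keywords**

Optimal design, discretization theory, global optimization, error bounds, computational complexity

## 1 INTRODUCTION

Optimal design problems with continuum constraints are usually solved through an infinite sequence of discretizations. The theory of consistent approximations of Polak (1993) justifies this practice, and Kirjner-Neto and Polak (1994) applied it to Euler-Bernoulli beams whose depth has bounded slope. Their convergence theorem gives no rate. Its conclusion about local minimizers requires that the radii of attraction do not shrink to zero. They also leave open whether discretizations of higher order would be more efficient.

Later methods answer such questions under additional hypotheses, or for a fixed mesh. High-order error estimates in optimal control, such as those of Hager et al. (2019), are local and assume smoothness and coercivity at the unknown solution. Moment relaxations certify global optimality for frames, but after discretization (Tyburec et al. (2021, 2026)). The types of arcs that appear in optimal beams have long been known from optimality criteria (Barnett (1961), Haug and Kirmser (1967), Rozvany (1989)), and slope bounds are a classical regularization (Niordson (1983)). However, we know of no earlier bound on the number of arcs. Even finiteness is in doubt, because a deflection limit is a state constraint of third order with respect to the slope, and such constraints can produce infinitely many junctions (Robbins (1980)).

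In this paper, we show that one finite-dimensional problem suffices. We restrict ourselves to the minimum weight design of a fixed rectangular beam under finitely many piecewise polynomial loads, with constant limits on normal stress, shear stress and deflection, and without self-weight. This class contains the design example of Kirjner-Neto and Polak, but not their general problem. For every problem in the class we prove the following.

1. All local minimizers and all Karush-Kuhn-Tucker points lie in an explicit finite-dimensional family. Local minimality, and its radius, can be tested exactly in a second such family (Theorem 3.2).
2. These designs have finitely many weights. If the problem is feasible, it has a Hölder error bound on the whole design space, and global minimizers of its Euler approximations converge at an algebraic rate (Theorem 4.2 and Corollary 4.3).
3. For a feasible problem with rational data, a global minimizer can be approximated in time polynomial in the number of digits (Corollary 5.2).

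The degree of this polynomial grows with the number of load intervals. We show that no single polynomial bound is possible unless P = NP (Theorem 5.3). Our constants are large, and we do not propose the algorithm as a practical one.

The strategy of bounding the number of switchings and then using subanalytic geometry comes from Brunovský (1978) and Sussmann (1979). It fails for general control problems (Łojasiewicz and Sussmann (1985)). A related finiteness theorem for continuous linear programs is due to Pullan (1995). Our proof has two steps: we replace the continuum of deflection constraints by finitely many moment conditions, and we compare each design with an explicit simple one.

## 2 A MOMENT PROBLEM WITH A SLOPE BOUND

Fix $0<\alpha<\beta$, $\gamma>0$, $L>0$ and an integer $D\ge 4$. We write $\|\cdot\|$ for the sup-norm. In this section, $C$ denotes constants that depend only on these five numbers.

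**Definition 2.1.** An *arc* is a positive function on an interval whose fourth power is a polynomial of degree at most $D$. In particular, positive affine functions are arcs. □

**Definition 2.2.** Let $\eta\ge0$. A feasible point $h$ of a minimization problem with cost $f$ is *$\eta$-stationary* if $f(k)+\eta\|k-h\|\ge f(h)$ for all feasible $k$ in some neighborhood of $h$. It is *stationary* if it is $\eta$-stationary for every $\eta>0$. □

Local minimizers are stationary. So are Karush-Kuhn-Tucker points of problems that are differentiable in the sup-norm, by a first-order expansion of the Lagrangian. Fritz John points with zero cost multiplier need not be stationary.

Let $I$ be a compact interval with $0<|I|\le L$. Let $\underline h,\overline h$ be arcs on $I$ with $\alpha\le\underline h\le\overline h\le\beta$. Let $\mathcal C$ be the set of $\gamma$-Lipschitz functions $k$ on $I$ that have prescribed end values and satisfy $\underline h\le k\le\overline h$. This set is convex and compact.

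Let $W$ be a linear space of polynomials of degree at most $D$. Let $\mathcal F$ be the compact set of those $k\in\mathcal C$ for which the moments $\int_I wk^{-3}dx$, $w\in W$, have prescribed values. Consider the problem

$$\mathbf Q\qquad \min_{k\in\mathcal F}\int_I k\,dx. \tag{2.1}$$

We begin with a multiplier rule of standard type.

**Lemma 2.3.** If $h$ is $\eta$-stationary for $\mathbf Q$, then there exist $\lambda\ge0$ and $w\in W$, with $\lambda+\|w\|=1$, such that

$$\int_I(\lambda h^4-w)\,h^{-4}(h-k)\,dx\le\eta\|h-k\|\quad\text{for all }k\in\mathcal C. \tag{2.2}$$

*Proof.* Let $w_1,\dots,w_d$ be a basis of $W$, and put

$$a(k)=\int_I(k-h)\,dx+\eta\|k-h\|,\qquad b(k)=\Big(\int_I w_ih^{-4}(k-h)\,dx\Big)_{i=1}^d .$$

The set $A=\{(z,b(k))\mid k\in\mathcal C,\ z\ge a(k)\}\subset\mathbb R^{1+d}$ is convex and contains $0$.

Suppose that $0$ is an interior point of $A$. Then there are $k_0,\dots,k_d\in\mathcal C$ such that $a(k_j)<0$ and the $b(k_j)$ are the vertices of a simplex with $0$ in its interior. For $\omega$ in the unit simplex and $0<t\le1$, let

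$$k_{t,\omega}=h+t\sum_j\omega_j(k_j-h)\in\mathcal C.$$

By convexity, $a(k_{t,\omega})<0$. As $t\to0$, the continuous maps

$$\omega\mapsto-\frac1{3t}\Big(\int_I w_i\,(k_{t,\omega}^{-3}-h^{-3})\,dx\Big)_{i=1}^d$$

converge uniformly to $\omega\mapsto\sum_j\omega_jb(k_j)$. By Brouwer's theorem they have a zero for all small $t$. At such a zero $k_{t,\omega}\in\mathcal F$, which contradicts $\eta$-stationarity.

Hence there is $(\lambda,\mu)\ne0$ such that $\lambda z-\mu\cdot b\ge0$ for all $(z,b)\in A$. Necessarily $\lambda\ge0$. We set $w=\sum_i\mu_iw_i$ and normalize. Since then $\lambda\le1$, we obtain (2.2). □

The next lemma constructs the function $k$ with which we will test (2.2).

**Lemma 2.4.** Let $h\in\mathcal C$, let $\lambda\ge0$, and let $w$ be a polynomial of degree at most $D$. Then there exists $k\in\mathcal C$, consisting of at most $63D^2$ arcs, such that

$$(\lambda k^4-w)(h-k)\ge0\quad\text{on }I. \tag{2.3}$$

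*Proof.* Here and below, a cut at the zeros of a function is omitted if that function vanishes identically.

Cut $I$ at the zeros of $\lambda\underline h^4-w$ and $\lambda\overline h^4-w$. This gives at most $2D+1$ intervals. On each of them define a target arc $t$ by the first of the following rules that applies in its interior:

$$t=\underline h\ \text{ if }\lambda\underline h^4\ge w;\qquad t=\overline h\ \text{ if }\lambda\overline h^4\le w;\qquad t=(w/\lambda)^{1/4}\ \text{ otherwise}.$$

In the last case $\lambda>0$. In all cases $\underline h\le t\le\overline h$. Moreover, $t<\overline h$ implies $\lambda t^4\ge w$, and $t>\underline h$ implies $\lambda t^4\le w$.

Any $k$ that lies pointwise between $h$ and $t$ satisfies $\underline h\le k\le\overline h$, and it also satisfies (2.3). Indeed, where $k<h$ we have $t\le k<\overline h$, so that $\lambda k^4\ge\lambda t^4\ge w$. The case $k>h$ is symmetric.

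With $q=t^4$, cut each interval further at the zeros of $(q')^4-(4\gamma)^4q^3$, a polynomial of degree less than $4D$. We obtain at most $4D(2D+1)\le9D^2$ intervals. On each of them, one of the inequalities $|t'|\le\gamma$, $t'\ge\gamma$, $t'\le-\gamma$ holds throughout. It suffices to find on each a $\gamma$-Lipschitz function $k$ between $h$ and $t$ that agrees with $h$ at the ends and has at most seven arcs.

For an interval $[a,b]$, let

$$\begin{aligned}e^-(x)&=\max\{h(a)-\gamma(x-a),\ h(b)-\gamma(b-x)\},\\ e^+(x)&=\min\{h(a)+\gamma(x-a),\ h(b)+\gamma(b-x)\}.\end{aligned}$$

Then $e^-\le h\le e^+$, with equality at $a$ and $b$.

(i) Suppose that $|t'|\le\gamma$. We take $k=\max\{e^-,\min\{t,e^+\}\}$. This function is $\gamma$-Lipschitz, lies between $h$ and $t$, and has the correct end values. Each of the four affine functions above differs from $t$ by a monotone function. Cutting at their at most four sign changes, and at the corners of $e^\pm$, shows that $k$ has at most seven arcs.

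(ii) Suppose that $t'\ge\gamma$. Then $h-t$ is nonincreasing, so one more cut leaves at most two intervals $[a,b]$, on each of which $h\ge t$ or $h\le t$. If $h\ge t$, we take $k=e^-$, and note that

$$h(x)\ge e^-(x)\ge t(b)-\gamma(b-x)\ge t(x).$$

If $h\le t$, we take $k=e^+$, and note that

$$h(x)\le e^+(x)\le t(a)+\gamma(x-a)\le t(x).$$

This gives at most four arcs.

(iii) The case $t'\le-\gamma$ follows from (ii) by reflection. □

**Theorem 2.5.** (a) If $h$ is $\eta$-stationary for $\mathbf Q$, then there exists $k\in\mathcal C$, consisting of at most $63D^2$ arcs, such that $\|h-k\|\le C\eta^{1/(D+2)}$.

(b) Every stationary point of $\mathbf Q$ consists of at most $63D^2$ arcs.

*Proof.* (a) Take $(\lambda,w)$ from Lemma 2.3 and $k$ from Lemma 2.4. By (2.3),

$$\begin{aligned}(\lambda h^4-w)(h-k)&=\lambda(h^4-k^4)(h-k)+|\lambda k^4-w|\,|h-k|\\&\ge\big(4\alpha^3\lambda+\beta^{-1}|\lambda k^4-w|\big)(h-k)^2 .\end{aligned}$$

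Since $\lambda+|w|\le(1+\beta^4)\lambda+|\lambda k^4-w|$, it follows from (2.2) that

$$\int_I(\lambda+|w|)(h-k)^2dx\le C\eta E,\qquad E\triangleq\|h-k\|. \tag{2.4}$$

Suppose that $E>0$. The function $h-k$ is $2\gamma$-Lipschitz and vanishes at the ends of $I$. Hence $|h-k|\ge E/2$ on an interval $J\subset I$ of length $E/(2\gamma)$. Rescaling $J$ to $[0,1]$ and using the equivalence of norms on polynomials of degree at most $D$, we find that

$$\|w\|\le C\,(L/|J|)^D\,|J|^{-1}\int_J|w|\,dx .$$

As $\lambda+\|w\|=1$, this gives $\int_J(\lambda+|w|)\,dx\ge C^{-1}E^{D+1}$. Thus (2.4) yields $E^{D+2}\le C\eta$.

(b) The normalized pairs $(\lambda,w)$ form a compact set. Letting $\eta\to0$, we obtain a pair that satisfies (2.2) with $\eta=0$. The argument in (a) then gives $h=k$. □

## 3 EXACT APPROXIMATIONS FOR A FIXED BEAM DESIGN

**Beam model** The beam has length $L$, a rectangular section of constant width, and both ends clamped. Its depth belongs to the compact set

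$$H_{ad}\triangleq\{h\in C[0,L]\mid\alpha\le h\le\beta,\ h\text{ is }\gamma\text{-Lipschitz}\}. \tag{3.1}$$

There are $s$ load cases, with densities $l_1,\dots,l_s$ that do not depend on $h$ and are not all zero. The interval $[0,L]$ is divided into $n$ *load intervals*, on each of which every $l_i$ is a polynomial of degree at most $r$.

Let $M_{c,i}$ solve $M_{c,i}''=l_i$, $M_{c,i}(L)=M_{c,i}'(L)=0$. The bending moment, the shear force and the deflection are given by

$$M_i(h,x)=M_{c,i}(x)+g_{i1}(h)x+g_{i2}(h),\qquad V_i=-M_i', \tag{3.2a}$$

$$y_i(h,x)=\int_0^x(x-z)\,M_i(h,z)\,h(z)^{-3}dz. \tag{3.2b}$$

The constant factor containing the width and the modulus of elasticity has been absorbed into $y_i$. The clamping conditions $y_i(h,L)=y_i'(h,L)=0$ are equivalent to

$$\int_0^L xM_i\,h^{-3}dx=\int_0^L M_i\,h^{-3}dx=0. \tag{3.2c}$$

This is a linear system for $(g_{i1},g_{i2})$. Its matrix lies between $\beta^{-3}$ and $\alpha^{-3}$ times the Gram matrix of the functions $x$ and $1$, so it has a unique solution.

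**Problem formulation** Given constants $\sigma,\tau,\delta>0$, let

$$f(h)\triangleq\int_0^Lh\,dx,\qquad \psi(h)\triangleq\max_{i,\,x}\ \max\Big\{\frac{|M_i|}{\sigma h^2},\frac{|V_i|}{\tau h},\frac{|y_i|}{\delta}\Big\}-1. \tag{3.3a}$$

The three ratios measure the normal stress, the shear stress and the deflection. By (3.2a-c), $f$ and $\psi$ are Lipschitz continuous on $H_{ad}$ in the sup-norm, and $\psi>-1$. We consider the problem

$$\mathbf P\qquad\min_{h\in H_{ad}}\{f(h)\mid\psi(h)\le0\}. \tag{3.3b}$$

We denote its value by $v$, with $v=\infty$ if it is infeasible, and its set of global minimizers by $X$. The design example of Kirjner-Neto and Polak is of this form, with $n=3$, $s=1$ and $r=0$.

We measure radii in the metric $d(h,k)\triangleq\|h^4-k^4\|$. On $H_{ad}$ it defines the same topology as the sup-norm and the $L_2$ norm.

**Approximating problems** From now on, $D\triangleq4r+4$. Let $S_N$ be the set of those $h\in H_{ad}$ that consist of at most $N$ arcs on each load interval. The junctions of the arcs are free. Thus, for piecewise constant loads, $h^4$ is a continuous piecewise quartic. We define

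$$\mathbf P_N\qquad\min_{h\in S_N}\{f(h)\mid\psi(h)\le0\}, \tag{3.4}$$

and we put $N_0\triangleq600D^3s^2$. We have not tried to reduce this constant.

**Decomposition into cells** Let $h\in H_{ad}$ be given, together with a reference design $h_0\in S_m$. When no reference design is mentioned, we take $h_0\equiv\alpha$ and $m=1$. Put $\rho=d(h,h_0)$ and $\chi=1+\psi(h)>0$. With $M_i$ and $V_i$ evaluated at $h$, define positive functions $\underline h,\overline h$ by

$$\begin{aligned}\underline h^4&=\max_i\ \max\Big\{\alpha^4,\ h_0^4-\rho,\ \frac{M_i^2}{(\chi\sigma)^2},\ \frac{V_i^4}{(\chi\tau)^4}\Big\},\\ \overline h^4&=\min\{\beta^4,\ h_0^4+\rho\}.\end{aligned} \tag{3.5}$$

Then $\alpha\le\underline h\le h\le\overline h\le\beta$.

Each load interval consists of at most $m$ intervals on which $h_0$ is an arc. On such an interval, all entries in (3.5) are polynomials of degree at most $D$. We cut it at the following points:

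- The zeros of the pairwise differences of the $2s+2$ entries of the maximum, and of the two entries of the minimum. There are at most $7Ds^2$ of these.
- The zeros of each $M_i$ and each $y_i'$. If $M_i\not\equiv0$, it has at most $r+2$ zeros, and $y_i'$ is strictly monotone between them. If $M_i\equiv0$, then $y_i'$ is constant. So there are at most $s(2r+5)$ of these.

We call the resulting intervals *cells*. Each load interval contains at most $9mDs^2$ cells. On a cell, $\underline h$ and $\overline h$ are arcs, and no $M_i$ or $y_i'$ changes sign.

With each cell $I$ we associate a problem $\mathbf Q_I$ of the form (2.1), with sets $\mathcal C_I$ and $\mathcal F_I$. The bounds are those in (3.5), the space $W$ is spanned by the polynomials $M_i$ and $xM_i$, $i=1,\dots,s$, and the prescribed end values and moments are those of $h$. Thus $h|_I\in\mathcal F_I$.

**Lemma 3.1.** Suppose that $k|_I\in\mathcal F_I$ for every cell $I$. Then $k\in H_{ad}$, the designs $k$ and $h$ have the same bending moments, $\psi(k)\le\psi(h)$, and $d(k,h_0)\le d(h,h_0)$.

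*Proof.* The pieces of $k$ agree at the ends of the cells, so $k\in H_{ad}$. Summing the moment conditions over the cells shows that (3.2c) holds for the depth $k$ and the moments $M_i(h,\cdot)$. By uniqueness, $M_i(k,\cdot)=M_i(h,\cdot)$. It now follows from $\underline h\le k\le\overline h$ that both stress ratios of $k$ are at most $\chi$, and that $d(k,h_0)\le\rho$.

By (3.2b) and the moment conditions, $y_i$ and $y_i'$ have the same values for $k$ as for $h$ at the ends of every cell. Within a cell, $y_i''(k,\cdot)=M_i/k^3$ does not change sign, so $y_i'(k,\cdot)$ is monotone. Its end values do not have opposite signs, since they are those of $y_i'(h,\cdot)$. Hence $y_i(k,\cdot)$ is monotone on the cell. It therefore lies between its end values, and $|y_i(k,\cdot)|\le\chi\delta$. □

**Exactness of approximations** We can now prove our main result.

**Theorem 3.2.** (Exactness) (a) Every stationary point of $\mathbf P$, and in particular every local minimizer, belongs to $S_{N_0}$.

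(b) For every $h\in H_{ad}$ and $h_0\in S_m$ there exists $\hat h\in S_{mN_0}$ such that

$$f(\hat h)\le f(h),\qquad\psi(\hat h)\le\psi(h),\qquad d(\hat h,h_0)\le d(h,h_0), \tag{3.6a}$$

$$\operatorname{dist}(h,S_{mN_0})\le C\,[f(h)-f(\hat h)]^{1/(2D+4)}. \tag{3.6b}$$

Here dist refers to the sup-norm, and $C$ depends only on $\alpha,\beta,\gamma,L$ and $r$.

(c) For $N\ge N_0$, the problems $\mathbf P_N$ and $\mathbf P$ have the same value and the same global minimizers.

(d) For $N\ge N_0^2$, the local minimizers of $\mathbf P$ are exactly those local minimizers of $\mathbf P_N$ that belong to $S_{N_0}$. A feasible $h_0\in S_{N_0}$ is optimal for $\mathbf P$ within a given $d$-ball about $h_0$ if and only if it is optimal for $\mathbf P_N$ within that ball.

*Proof.* (a) Let $h$ be stationary for $\mathbf P$, and form its cells. By Lemma 3.1, replacing $h$ on one cell $I$ by any element of $\mathcal F_I$ gives a feasible design. Hence $h|_I$ is stationary for $\mathbf Q_I$. By Theorem 2.5(b), $h$ has at most $9Ds^2\cdot63D^2\le N_0$ arcs on each load interval.

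(b) Let $\hat h|_I$ be a global minimizer of $\mathbf Q_I$ for every cell $I$. Theorem 2.5(b) shows that $\hat h\in S_{mN_0}$. Since $h|_I\in\mathcal F_I$, Lemma 3.1 gives (3.6a).

For (3.6b) we use the device of Ekeland (1974). Let $G=f(h)-f(\hat h)$. If $G=0$, then $h$ solves every $\mathbf Q_I$, and so $h\in S_{mN_0}$. Otherwise put $\eta=G^{1/2}$, and let $h_I$ minimize $\int_Ik\,dx+\eta\|k-h\|$ over $k\in\mathcal F_I$, where the norm is taken on $I$. Comparison with $h$ gives $\eta\|h_I-h\|\le G$. By the triangle inequality, $h_I$ is $\eta$-stationary for $\mathbf Q_I$.

Theorem 2.5(a) now provides $k_I\in\mathcal C_I$, with at most $63D^2$ arcs, such that

$$\|k_I-h\|\le\eta+C\eta^{1/(D+2)}.$$

The $k_I$ join to form an element of $S_{mN_0}$. Since $G\le\beta L$, this proves (3.6b).

(c) If $\mathbf P$ is feasible, then $X$ is nonempty by compactness, and $X\subset S_{N_0}$ by (a). Otherwise both problems are infeasible.

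(d) Suppose that $h_0\in S_{N_0}$ is optimal for $\mathbf P_N$ within a $d$-ball about $h_0$. Let $h$ be any feasible design in this ball. By (b), with $m=N_0$, the ball contains a feasible $\hat h\in S_N$ with $f(h)\ge f(\hat h)\ge f(h_0)$. The converse implication is immediate, and (a) completes the proof. □

## 4 TRANSCRIPTION INTO AN ANALYTIC PROGRAMMING PROBLEM

We describe an element of $S_N$ by knots $0=x_0\le x_1\le\dots\le x_{nN}=L$, where $x_0,x_N,x_{2N},\dots$ are the ends of the load intervals, and by polynomials $q_1,\dots,q_{nN}$ of degree at most $D$. With $\Delta_j=x_j-x_{j-1}$, we require that, for all $\xi\in[0,1]$,

$$\alpha^4\le q_j(\xi)\le\beta^4,\qquad q_j'(\xi)^4\le(4\gamma\Delta_j)^4q_j(\xi)^3, \tag{4.1a}$$

and that $q_j(1)=q_{j+1}(0)$ for $j<nN$. The vectors $p$ of knots and coefficients that satisfy these conditions form a compact semialgebraic set $\Pi_N$. We put

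$$h_p(x_{j-1}+\xi\Delta_j)\triangleq q_j(\xi)^{1/4}. \tag{4.1b}$$

If $\Delta_j=0$, then (4.1a) makes $q_j$ constant, so $h_p$ is well defined. Writing each arc in its own variable $\xi$ prevents singularities when knots coalesce.

**Proposition 4.1.** The map $p\mapsto h_p$ is Lipschitz continuous from $\Pi_N$ onto $S_N$. The weight $f(h_p)$, and the values of $h_p,M_i,V_i,y_i$ at $x_{j-1}+\xi\Delta_j$, extend to real analytic functions of $(p,\xi)$ on a neighborhood of $\Pi_N\times[0,1]$.

*Proof.* The conditions defining $\Pi_N$ express exactly that $h_p\in H_{ad}$, so the image is $S_N$. Both $x_{j-1}+\xi\Delta_j$ and $q_j(\xi)^{1/4}$ are Lipschitz in $p$, uniformly in $\xi$. As all designs are $\gamma$-Lipschitz in $x$, the map is Lipschitz.

Since $q_j\ge\alpha^4$, the functions $q_j^{1/4}$ and $q_j^{-3/4}$ are analytic in $(p,\xi)$ near $\Pi_N\times[0,1]$. The quantities in question are obtained from these and from polynomials by sums, products, integration in $\xi$, and the solution of the nonsingular system (3.2c). These operations preserve analyticity. □

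We call a set or function *tame* if it is globally subanalytic. Equivalently, it is definable by a first-order formula over the reals from polynomials and from restrictions of analytic functions to compact semialgebraic sets. We use two standard facts (van den Dries and Miller (1996); Bierstone and Milman (1988), Theorem 6.4).

(T1) A tame set is a finite union of connected $C^1$ submanifolds. A tame function on an interval is $C^1$ outside a finite set.

(T2) (Łojasiewicz inequality) Let $\phi_1,\phi_2$ be continuous tame functions on a compact tame set, and suppose that $\phi_2$ vanishes wherever $\phi_1$ does. Then $|\phi_2|\le C|\phi_1|^{\theta}$ for some $C<\infty$ and $\theta\in(0,1]$.

By Proposition 4.1, the functions $f(h_p)$, $\psi(h_p)$ and $\|h_p-h_{p'}\|$ are tame. This remains true when $p$ and $p'$ belong to sets $\Pi_N$ with different $N$.

**Theorem 4.2.** (a) The weight takes only finitely many values on the stationary points of $\mathbf P$.

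(b) The set of local minimizers of $\mathbf P$ has finitely many connected components, and there are finitely many strict local minimizers.

(c) (Error bound) If $\mathbf P$ is feasible, then there exist $C<\infty$ and $\theta>0$, depending on the data, such that for all $h\in H_{ad}$,

$$\operatorname{dist}(h,X)\le C\,e(h)^\theta,\qquad e(h)\triangleq\max\{0,\ f(h)-v,\ \psi(h)\}. \tag{4.2}$$

*Proof.* (a) The set $\Sigma$ of those $p\in\Pi_{N_0}$ for which $h_p$ is stationary for $\mathbf P_{N_0}$ is tame. By Theorem 3.2(a), it represents all stationary points of $\mathbf P$. Along a $C^1$ curve $p(t)$ in $\Sigma$, stationarity and Proposition 4.1 give

$$f(h_{p(t')})-f(h_{p(t)})\ge-o(|t'-t|)$$

as $t'\to t$ from either side. Hence the derivative of the weight along the curve vanishes. The weight is therefore constant on each of the finitely many manifolds provided by (T1).

(b) By Theorem 3.2(d), the set of those $p\in\Pi_{N_0}$ for which $h_p$ is a local minimizer of $\mathbf P$ is tame. By (T1), the local minimizers form a finite union of connected sets. The weight is constant on each of these, by (a). A strict local minimizer is isolated in any such set that contains it, so that set is a single point.

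(c) The set $X$ is the zero set of $e$, and $X\subset S_{N_0}$. Hence $\operatorname{dist}(h_p,X)$ is tame, and (T2) gives $\theta_0\in(0,1]$ such that

$$\operatorname{dist}(k,X)\le C\,e(k)^{\theta_0},\qquad k\in S_{N_0}. \tag{4.3}$$

Now let $h\in H_{ad}$, and take $\hat h\in S_{N_0}$ from Theorem 3.2(b). Since $e(\hat h)\le e(h)$ and $e$ is bounded,

$$f(h)-f(\hat h)\le e(h)+L\operatorname{dist}(\hat h,X)\le C\,e(h)^{\theta_0}.$$

By (3.6b), there is $k\in S_{N_0}$ with $\|h-k\|\le C\,e(h)^{\theta_1}$, where $\theta_1=\theta_0/(2D+4)$. As $e$ is Lipschitz, $e(k)\le C\,e(h)^{\theta_1}$. Applying (4.3) to $k$ proves (4.2) with $\theta=\theta_0\theta_1$. □

Since (4.2) holds on all of $H_{ad}$, it also applies to other discretizations.

**Corollary 4.3.** Suppose that $\mathbf P$ is feasible and $s=1$. Let $h_\Delta$ be a global minimizer of the relaxed Euler approximation of Kirjner-Neto and Polak with mesh size $\Delta$. Then $\operatorname{dist}(h_\Delta,X)=O(\Delta^{\theta/2})$.

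*Proof.* By their Lemma 3.6, the errors in the cost and in the relaxed constraint function at a discrete design are $O(\Delta)$ and $O(\Delta^{1/2})$, respectively. By the proof of their Theorem 3.7, for small $\Delta$ there is a design within $O(\Delta)$ of $X$ that is feasible for the discrete problem. Hence $f(h_\Delta)\le v+O(\Delta)$ and $\psi(h_\Delta)\le O(\Delta^{1/2})$. Now apply (4.2). □

## 5 COMPLEXITY RESULTS

In this section the data $L,\alpha,\beta,\gamma,\sigma,\tau,\delta$, the ends of the load intervals, and the coefficients of the loads are rational, with total bit length $B$. The tolerance $\varepsilon<1$ is a power of $1/2$, and time is measured in bit operations.

We use the following consequence of the quantifier elimination and sampling algorithms of Basu, Pollack and Roy (1996). Consider a formula with $m$ free real variables and one universally quantified variable, built from $J$ polynomials of degree at most $d\ge2$ with integer coefficients of at most $b$ bits. In time $b^{O(1)}(Jd)^{O(m)}$ one can decide whether it has a solution and, if it does, compute a real algebraic solution.

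**Theorem 5.1.** There is an algorithm that either reports correctly that $\mathbf P$ is infeasible, or returns a design $h\in S_{N_0}$, with real algebraic parameters, such that

$$\psi(h)\le\varepsilon,\qquad f(h)\le v+\varepsilon. \tag{5.1}$$

Its running time is $\big(B+\beta/\alpha+\log(1/\varepsilon)\big)^{O(ns^2)}$, where the implied constant depends only on $r$.

*Proof.* Let $\eta=2^{-cB}\varepsilon$, where $c$ is a sufficiently large integer constant. On $[\alpha^4,\beta^4]$, expand $(z/\beta^4)^{1/4}$ and $(z/\beta^4)^{-3/4}$ in powers of $1-z/\beta^4$. The coefficients have modulus at most one, and $0\le1-z/\beta^4\le1-(\alpha/\beta)^4$. Truncation therefore gives rational polynomials $A$ and $U$, of degree $O\big((\beta/\alpha)^4\log(1/\eta)\big)$, such that

$$|A(z)-z^{1/4}|\le\eta,\qquad|U(z)-z^{-3/4}|\le\eta,\qquad z\in[\alpha^4,\beta^4].$$

We take as unknowns $p\in\Pi_{N_0}$ and $g\in\mathbb R^{2s}$, and put

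$$\tilde M_i=M_{c,i}+g_{i1}x+g_{i2},\qquad \tilde y_i(x)=\int_0^x(x-z)\,\tilde M_i(z)\,U(h_p(z)^4)\,dz.$$

With $\eta'=\sigma\beta^2(L+L^2)\eta$, we impose, for all $i$ and $x$,

$$\tilde M_i^2\le\sigma^2h_p^4,\qquad(\tilde M_i')^4\le\tau^4h_p^4, \tag{5.2a}$$

$$|\tilde y_i|\le\delta+\eta',\qquad|\tilde y_i(L)|\le\eta',\qquad|\tilde y_i'(L)|\le\eta'. \tag{5.2b}$$

The cost is $\tilde f=\int_0^LA(h_p^4)\,dx$, which differs from $f(h_p)$ by at most $L\eta$.

On each piece, all these expressions are polynomials in $(p,g,\xi)$. There are $O(ns^2)$ free variables, and one universally quantified variable $\xi$ serves for all pieces. The number of polynomials, their degrees, and the bit lengths of their coefficients are polynomial in $B+\beta/\alpha+\log(1/\varepsilon)$. By the result quoted above and bisection on $\tilde f$, within the stated time we either find that the system has no solution, or find a solution that minimizes $\tilde f$ to within $\eta$.

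Condition (5.2a) implies that $|\tilde M_i|\le\sigma\beta^2$. Hence replacing $U(h_p^4)$ by $h_p^{-3}$ changes $\tilde y_i$ and $\tilde y_i'$ by at most $\eta'$.

If $\mathbf P$ is feasible, it has a global minimizer in $S_{N_0}$, by Theorem 3.2. This design, with its true reactions, satisfies (5.2a,b). So a report of infeasibility is correct, and any returned design has weight at most $v+(2L+1)\eta$.

Conversely, a solution of (5.2a,b) satisfies (3.2c) up to an error $2^{O(B)}\eta$. The inverse of the matrix of (3.2c) has norm at most $2^{O(B)}$. Hence $g$ differs from the true reactions of $h_p$ by at most $2^{O(B)}\eta$, and so $\psi(h_p)\le2^{O(B)}\eta$. For large $c$, this proves (5.1). □

**Corollary 5.2.** Fix a problem $\mathbf P$ with rational data.

(a) If $\mathbf P$ is feasible, a design in $H_{ad}$ within sup-distance $\varepsilon$ of a global minimizer can be computed in time polynomial in $\log(1/\varepsilon)$.

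(b) Multiply all loads by a rational factor $t>0$. For all but finitely many $t$ for which the problem is feasible, and for small $\varepsilon$, an exactly feasible design with weight within $O(\varepsilon)$ of the minimum can be computed in time polynomial in $\log(1/\varepsilon)$.

*Proof.* (a) Apply Theorem 5.1 with a tolerance of order $(\varepsilon/C)^{1/\theta}$, where $C$ and $\theta$ are as in (4.2). These constants are fixed with the problem; we do not claim a procedure for finding them from the data.

(b) The constraint for the factor $t$ is $t(1+\psi(h))\le1$. By Theorem 3.2(c) and Proposition 4.1, the minimum weight $v(t)$ is a tame function on the interval $(0,t_{\max}]$ of feasible factors. By (T1), it is $C^1$ near all but finitely many $t<t_{\max}$. For such a $t$, apply Theorem 5.1 with the factor $(1+\varepsilon)t$. The result satisfies $t(1+\psi(h))\le1$ and

$$f(h)\le v((1+\varepsilon)t)+\varepsilon=v(t)+O(\varepsilon).\qquad\square$$

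Our last result shows that the exponent in Theorem 5.1 cannot be made independent of $n$ unless P = NP. Hardness is classical for trusses with discrete member sizes (Yates, Templeman and Boffey (1982)). Here the sizes are continuous, and the discrete choices are created by the slope bound.

**Theorem 5.3.** Let $s=1$, $r=0$, $\alpha=\gamma=1$ and $\beta=3$. Given the remaining data and $\varepsilon$ in binary, it is NP-hard to distinguish between the case in which $\mathbf P$ is feasible and the case in which $\psi>\varepsilon$ on $H_{ad}$. This holds even when the shear and deflection limits are never active. Moreover, the set of local minimizers can have $2^{\Omega(n)}$ connected components.

*Proof.* We reduce from the NP-complete subset sum problem (Garey and Johnson (1979)): given positive integers $a_1,\dots,a_m$ and $T$, decide whether some of the $a_j$ sum to $T$. Let $\Lambda=m+T+\sum_ja_j$. Below, $Q$ denotes quantities bounded by an absolute power of $\Lambda$.

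*A function with two minimizers.* On the set $\{1\le a,b\le3,\ |a-b|\le1\}$, let

$$G(a,b)=189a^{-3}-19b^{-3}.$$

Then $G(2,1)=G(3,2)=37/8$. For fixed $b$, the function $G$ decreases in $a$ with slope at most $-7$, so it is least at $a=\min\{b+1,3\}$. Along $a=3$, its derivative in $b$ is positive. Along $a=b+1$, its derivative has the sign of $57(1+1/b)^4-567$. This expression decreases in $b$, is positive at $b=1$, and is negative at $b=2$. Hence there is an absolute constant $\kappa>0$ such that

$$G(a,b)\ge\tfrac{37}8+\kappa\operatorname{dist}\big((a,b),\{(2,1),(3,2)\}\big). \tag{5.3}$$

*The load.* Let $L=3m+5$ and $z_j=3j+3$. Choose $b_1,b_2,b_3\in\frac18\mathbb Z$, of modulus at most $Q$, such that $b_1,b_3>0>b_2$ and

$$\frac{b_1+b_2+b_3}{27}+\frac{37}8\sum_ja_j=0, \tag{5.4a}$$

$$\frac{b_1+2b_2+3b_3}{27}+\sum_ja_j\Big(\frac{37}8z_j-19\Big)+\frac{133}8T=0. \tag{5.4b}$$

To do so, solve the equations with $b_3=0$ and add a large multiple of $(1,-2,1)$.

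Let $\mu$ be the signed measure with masses $b_i$ at the points $i=1,2,3$, masses $189a_j$ at $z_j$, and masses $-19a_j$ at $z_j+1$. For $h\in H_{ad}$, put $G_j=G(h(z_j),h(z_j+1))$ and

$$\begin{aligned}R_0&\triangleq\int h^{-3}d\mu=\sum_ib_i\,h(i)^{-3}+\sum_ja_jG_j,\\ R_1&\triangleq\int xh^{-3}d\mu=\sum_i i\,b_i\,h(i)^{-3}+\sum_ja_j\big(z_jG_j-19h(z_j+1)^{-3}\big).\end{aligned}$$

Suppose that $h(1)=h(2)=h(3)=3$, and that $(h(z_j),h(z_j+1))$ equals $(3,2)$ for $j$ in a set $J$ and $(2,1)$ otherwise. Then (5.4a,b) give

$$R_0=0,\qquad R_1=\frac{133}8\Big(\sum_{j\in J}a_j-T\Big). \tag{5.5}$$

Let $\zeta$ be a power of $1/2$ of order $\Lambda^{-c}$, where $c$ is a large absolute constant. Put $\nu=\zeta^2$, $\varepsilon=\zeta^3$ and $\sigma=1+\varepsilon$.

Let $\varphi(t)$ equal $1-2t^2$ for $|t|\le\frac12$, equal $2(1-|t|)^2$ for $\frac12\le|t|\le1$, and vanish elsewhere. This is a $C^1$ function with maximum $1$ and integral $1$. Replace each mass $b$ of $\mu$, located at a point $z$, by the bump

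$$H\,\varphi\big(H(x-z)/(\nu b)\big),$$

where $H=9\operatorname{sign}b$ for $z=1,2,3$, and $H=\operatorname{sign}b$ otherwise. The bump has integral $\nu b$ and half-width at most $Q\nu<\frac12$.

Let $M_c$ be the sum of the bumps. It is the cantilever moment of the rational, piecewise constant load $l=M_c''$, which has $n=O(m)$ load intervals. For all $h\in H_{ad}$ we have $|V|\le Q/\nu$ and $|y|\le Q$, and we choose $\tau$ and $\delta$ larger than these bounds. All data have polynomial bit length.

The functions $h^{-3}$ and $xh^{-3}$ are $Q$-Lipschitz, so

$$\Big|\int_0^Lx^iM_c\,h^{-3}dx-\nu R_i\Big|\le Q\nu^2,\qquad i=0,1.$$

Let $g=M(h,\cdot)-M_c$, which is affine, and let $R=|R_0|+|R_1|$. The matrix of (3.2c) and its inverse are bounded by $Q$. Therefore

$$\|g\|\le Q(\nu R+\nu^2),\qquad\nu R\le Q(\|g\|+\nu^2). \tag{5.6}$$

*A subset with sum $T$ gives a feasible design.* Let $J$ be such a subset. Take $h=3$ on $[0,4]$, give $h$ the values specified before (5.5), interpolate linearly, and continue it as a constant up to $L$. Then $h\in H_{ad}$, $|M_c|\le h^2$ and $R=0$. By (5.6), $\|g\|\le Q\zeta^4\le\varepsilon$. Hence $|M|\le(1+\varepsilon)h^2$, and $h$ is feasible.

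*An almost feasible design gives a subset with sum $T$.* Suppose that $\psi(h)\le\varepsilon$. Then

$$|M|\le(1+3\varepsilon)h^2\le9+27\varepsilon.$$

The values of $M_c$ at $1,2,3$ are $9,-9,9$. Hence $g(1),g(3)\le27\varepsilon$ and $g(2)\ge-27\varepsilon$. As $g(1)+g(3)=2g(2)$, it follows that $\|g\|\le Q\varepsilon$. The stress bound then gives $h(i)\ge3-Q\varepsilon$ for $i=1,2,3$, and (5.6) gives $R\le Q\zeta$.

By (5.4a), we have $\sum_ja_j(G_j-37/8)\le Q\zeta$. By (5.3), every pair $(h(z_j),h(z_j+1))$ is within $Q\zeta$ of $(2,1)$ or of $(3,2)$. Let $J$ be the set of indices of the second kind. Then (5.5) holds up to an error $Q\zeta$, so that

$$\Big|\sum_{j\in J}a_j-T\Big|\le Q\zeta<1.$$

The left side is an integer, and therefore vanishes. This completes the reduction.

Finally, take $m$ even, all $a_j=1$, and $T=m/2$. The preceding arguments divide the feasible set into $\binom m{m/2}$ disjoint nonempty compact sets, one for each $J$ with $m/2$ elements. A minimizer of $f$ on any one of them is a local minimizer of $\mathbf P$, and these minimizers lie in different components. □
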